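# Adaptation without logarithmic loss for overparameterized shallow networks with i.i.d. weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agapiou, Castillo and Egels recently proved that a shallow ReLU network of width $n$ with i.i.d. heavy-tailed weights adapts to every Hölder smoothness $\beta\le2$ in random design regression. Their result concerns tempered, clipped posteriors and loses a factor $\sqrt{\log n}$. We show that a logarithmic loss is unavoidable for their prior, but that another explicit law for the i.i.d. weights removes it, on the same architecture and without any hyperprior. For design densities bounded above and below, the standard, unclipped posterior then contracts at the exact minimax rate $n^{-\beta/(2\beta+1)}$. More generally, it attains the risk of an ideal local bandwidth choice. This gives exact rates over inhomogeneous Besov classes and, with powers of the ReLU, for higher smoothness. The weights are bounded, and adaptation comes from a pole $|w|^{-1/3}$ in their density.

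*Keywords:* Bayesian neural networks, exact adaptation, oracle inequality, overparameterization, posterior contraction.

## 1 Introduction

A posterior distribution is *adaptive* if it contracts at the optimal rate without knowledge of the smoothness of the truth. The classical way to achieve this is to draw a dimension or a scale at random. Such a hyperparameter lets the coefficients share information, and well-designed hierarchical priors reach the minimax $L^2$ rate up to a constant [4, 10, 12].

A more recent approach dispenses with the hierarchy and draws all coefficients independently from deterministic heavy-tailed laws. It was introduced for series priors in [1], and developed in [2] for Besov classes and in [8] for deep networks. Our starting point is the adaptation theorem for shallow networks of Agapiou, Castillo and Egels [3, Theorem 5]. They take about $n$ ReLU neurons with equispaced shifts and i.i.d. rescaled $p_n$-exponential weights, $p_n=2/\log n$. For $\beta$-Hölder truths with $\beta\le2$, they prove that tempered posteriors contract at rate
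$$n^{-\beta/(2\beta+1)}\sqrt{\log n},$$
in Rényi divergence or in $L^2$ after clipping. They leave the standard posterior open.

All these hierarchy-free results lose a logarithm. On an orthonormal basis there is a structural reason, pointed out in [2, Remark 1]. In white noise a product prior yields separable estimators, and Cai [7] showed that separable estimators pay a logarithmic price for adaptation. Logarithms also appear in the rates for splines with random knots [5] and for shallow networks of random width [14].

We show that i.i.d. weights on the ReLU dictionary escape this obstruction. The neurons overlap so strongly that the likelihood itself ties neighbouring spacings between active neurons together. For a suitable weight law, these spacings then play the role of a local bandwidth parameter. To our knowledge, no prior with i.i.d. coefficients was previously shown to adapt at the exact minimax $L^2$ rate.

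Our contributions are as follows.

1. We give an explicit i.i.d. prior on the architecture of [3] whose posterior, standard or tempered, satisfies an oracle inequality with no logarithmic factor (Theorem 1).
2. We deduce the exact minimax rate for all $\beta\le2$, over Hölder classes and over spatially inhomogeneous classes. With the activation $x_+^r$ the range becomes $\beta\le r+1$ (Corollary 1).
3. The prior contains one constant, which must be small relative to the bounds on the design density. We show that such a restriction is needed (Theorem 2).
4. We find the exact rate of the prior of [3], standard posterior included. It is $(\log n/n)^{\beta/(2\beta+1)}$ (Theorem 3), so no sharper analysis of that prior could remove the logarithm.

Several tools are borrowed. The ideal bandwidth benchmark follows [13]. Comparing prior masses with each other, rather than bounding them absolutely, goes back to [11, Theorem 2.4]. Avoiding logarithms by using only exponentially many models of each dimension is familiar from model selection [6]. We measure the complexity of a set of knots by the local feature size of mesh generation [15], and we use de Boor's stability theorem for B-splines [9]. The new ingredients are the weight law and Proposition 1.

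*Model and posterior distributions.* We observe $n$ independent pairs with
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P_X\text{ on }[0,1],\qquad \xi_i\sim\mathcal N(0,1),$$
where $\xi_i$ is independent of $X_i$. For a prior $\Pi$ and $\rho\in(0,1]$, the $\rho$-posterior is
$$d\Pi_\rho(f\mid X,Y)\propto\exp\Big\{-\frac\rho2\sum_i(Y_i-f(X_i))^2\Big\}\,d\Pi(f),$$
and $\rho=1$ gives the standard posterior. Unless stated otherwise, we assume that for some $\Gamma\ge1$,
$$P_X\text{ has a density with values in }[1/\Gamma,\Gamma].\tag{1}$$

*Notation.* We write $\ell=\log n$, and $\|\cdot\|_u$ for the norm of $L^u[0,1]$. The Hölder ball of smoothness $\beta$ and radius $L$ is $\mathcal H^\beta(L)$, defined as in [3] through derivatives of order strictly less than $\beta$. The minimax $L^2$ rate over it is $\varepsilon_n^*=n^{-\beta/(2\beta+1)}$ [16].

*Outline.* Section 2 presents the prior and the main results, Section 3 treats $p_n$-exponential weights, and Section 4 is a discussion. Theorem 1 is proved in Section 5. The appendices contain the other proofs and two technical lemmas.

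## 2 Overparameterized shallow neural network priors

### 2.1 Definition of the prior

Fix an integer $r\ge1$ and a width $N$ with $n/2\le N\le2n$. We consider the networks
$$f(x)=\sum_{j=0}^{r-1}b_jx^j+\sum_{k=0}^{N-1}w_k(x-a_k)_+^r,\qquad a_k=k/N.\tag{2}$$
For $r=1$ this is the architecture of [3, Theorem 5].

All parameters are independent, and the $b_j$ are standard Cauchy. Given $\kappa>0$, set
$$\nu=\frac2{2r+1},\qquad \sigma_n=\frac{n^r}{\ell^{2r+1}},\qquad q_n=\frac{\kappa n}{N\ell^2}.$$
The weights are drawn as
$$w_k\overset{\text{i.i.d.}}{\sim}(1-q_n)G_n+q_nH_n,\qquad H_n(dw)=\frac{\nu}{2\sigma_n^{\nu}}|w|^{\nu-1}\mathbf 1_{\{|w|\le\sigma_n\}}\,dw.\tag{3}$$
Here $G_n$ is any probability measure on $[-n^{-3/2},n^{-3/2}]$. It may be a point mass at zero. If it is uniform, the weights have a symmetric unimodal density. For the ReLU with $N=n$, the second component of (3) has density $\frac\kappa3n^{-2/3}|w|^{-1/3}$ on $|w|\le n/\ell^3$.

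*Choice of the exponent.* A bump of width $h$ is at the noise level when its height is $(nh)^{-1/2}$. It is then built from weights of size $n^{-1/2}h^{-r-1/2}$. For every $h\ge\ell^2/n$,
$$Nh\cdot q_n\,H_n\big(|w|\le n^{-1/2}h^{-r-1/2}\big)=\kappa.$$
So at every scale, a window contains on average $\kappa$ neurons drawn from $H_n$ whose weights are at most of this size. No other power law has this property.

### 2.2 Contraction results

From now on, "polynomial" means polynomial of degree at most $r$. For a bounded measurable $f_0$, define
$$\omega(x,h)=\min_{P\text{ polynomial}}\ \sup_{y\in[0,1],\,|y-x|\le h}|f_0(y)-P(y)|.$$
With $h_n=\ell^4/n$, put
$$R_n(x)^2=\inf_{h_n\le h\le1}\Big\{\omega(x,h)^2+\frac1{nh}\Big\},\qquad \varepsilon_n(f_0)^2=\int_0^1R_n(x)^2\,dx+\frac{\log n}n.$$
The integral is the bias–variance bound of an oracle that knows $f_0$ and selects the best bandwidth separately at each point. Its variance term has no logarithm.

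**Theorem 1** (Upper bound). *Assume (1), let $\rho\in(0,1]$, and let $\Pi$ be the prior (2)–(3). There are $\kappa_0\in(0,1/2)$ and $M>0$, depending only on $r,\Gamma,\rho$, with the following property. For every $F>0$, all $n\ge n_0(r,\Gamma,\rho,F)$, all $\kappa\in[1/n,\kappa_0]$ and all measurable $f_0$ with $|f_0|\le F$,*
$$E_{f_0}\Pi_\rho\Big[\|f-f_0\|_2^2>M\log(1/\kappa)\,\varepsilon_n(f_0)^2\ \Big|\ X,Y\Big]\le\frac5n.$$

The proof is in Section 5. For fixed $\kappa$ the factor $\log(1/\kappa)$ is a constant. If no bound $\Gamma$ is known, one can let $\kappa\to0$ and lose a factor that diverges as slowly as one wishes.

For $1\le u<\infty$, let $\mathcal B_u^\beta(L)$ be the set of $f_0$ with $|f_0|\le L$ and $\|\omega(\cdot,h)\|_u\le Lh^\beta$ for all $h\in(0,1]$. Up to a change of radius, it contains:

- $\mathcal H^\beta(L)$ when $\beta\le r+1$, by Taylor's formula;
- balls of functions of bounded variation when $\beta=u=1$;
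- balls of the Besov space $B^\beta_{u,\infty}$ when $1/u<\beta<r+1$, by the characterization through local oscillations [17, Section 3.5].

**Corollary 1.** *In the setting of Theorem 1, fix $\kappa\in(0,\kappa_0]$. Let $0<\beta\le r+1$, $L>0$ and $u(2\beta+1)>2$. For a large enough constant $M'$,*
$$\sup_{f_0\in\mathcal B_u^\beta(L)}E_{f_0}\Pi_\rho\big[\|f-f_0\|_2>M'n^{-\beta/(2\beta+1)}\mid X,Y\big]\to0.$$
*In particular, the standard posterior of the ReLU network contracts at the exact minimax rate over $\mathcal H^\beta(L)$, for all $\beta\in(0,2]$ and $L>0$.*

The next result shows that the behaviour of the posterior changes completely when $\kappa$ is large.

**Theorem 2** (Lower bound). *Assume (1). There is $\kappa_1=\kappa_1(r,\Gamma)$ with the following property. For every fixed $\kappa\ge\kappa_1$ there is $m>0$ such that, for all $\rho\in(0,1]$ and all Hölder continuous $f_0$,*
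$$E_{f_0}\Pi_\rho\big[\|f-f_0\|_2\le m(\log n)^{-2}\mid X,Y\big]\to0.$$

Both statements are proved in Appendix A.

**Remark 1.** The usual prior mass condition cannot give Theorem 1. For fixed $\kappa$, Proposition 1 below provides $a>0$ such that, for all $f_0$ and $\varepsilon$,
$$\Pi[\|f-f_0\|_2\le\varepsilon]\le n\exp\{an\varepsilon^2-\kappa n/(2\ell^2)\}.$$
A lower bound $e^{-Cn\varepsilon^2}$ on this probability therefore forces $\varepsilon\gtrsim1/\log n$.

## 3 The exact rate for $p_n$-exponential weights

The prior of [3, Theorem 5] is (2) with $r=1$ and $w_k=n^{-t}\zeta_k$, where $t>5/2$. The $\zeta_k$ are i.i.d. with density proportional to $\exp(-|x|^{p}/p)$, $p=2/\log n$. The bias has a fixed, symmetric, continuous and positive density. Set
$$\bar\varepsilon_n=(\log n/n)^{\beta/(2\beta+1)},\qquad d(f,f_0)^2=\int\min\{(f-f_0)^2,1\}\,dP_X.$$

**Theorem 3.** *Let $\Pi$ be this prior, and let $\rho\in(0,1]$, $\beta\in(0,2]$ and $L>0$.*

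*(i) For an arbitrary design law $P_X$ and $M$ large enough,*
$$\sup_{f_0\in\mathcal H^\beta(L)}E_{f_0}\Pi_\rho[d(f,f_0)>M\bar\varepsilon_n\mid X,Y]\to0.$$

*(ii) Under (1), there are $m>0$ and $f_{0,n}\in\mathcal H^\beta(L)$ such that*
$$E_{f_{0,n}}\Pi_\rho[d(f,f_{0,n})\le m\bar\varepsilon_n\mid X,Y]\to0.$$

The proof is in Appendix A. The clipped $L^2(P_X)$ loss is at most a multiple of $d$. The Rényi divergence of order $\rho'<1$ per observation is at most $-(1-\rho')^{-1}\log(1-d^2)$. Part (i) therefore contains [3, Theorem 5], with a smaller power of the logarithm and with $\rho=1$ allowed. Part (ii) shows that this prior is strictly slower than the prior of Corollary 1.

## 4 Discussion

On the ReLU dictionary, exact adaptation needs neither heavy tails nor dependence between weights. A typical draw from (3) has about $\kappa n/\ell^2$ large weights and is far from any smooth function. Once the likelihood has confined $f$, however, a configuration of $s$ active neurons with spacings $\delta_i$ is penalized in proportion to
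$$s+\sum_i|\log(\delta_{i+1}/\delta_i)|.$$
A slowly varying mesh thus costs a constant per neuron. An isolated narrow bump, which could fit noise, costs a logarithm. The prior of [3] charges a logarithm for every active neuron.

Unlike [3] and Theorem 3(i), Theorem 1 needs the design condition (1). Our arguments are univariate, the constants have not been optimized, and we do not study posterior sampling.

## 5 Proof of Theorem 1

Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $r$ and $\Gamma$. We take $n$ large, depending also on $F$, and assume $\kappa\ge1/n$ and $q_n\le1/2$. Write
$$\|u\|_{X,J}^2=\sum_{X_i\in J}u(X_i)^2,\qquad\|u\|_X=\|u\|_{X,[0,1]},\qquad\langle\xi,u\rangle=\sum_i\xi_iu(X_i).$$
The log-likelihood ratio is $\Lambda(f)=\langle\xi,f-f_0\rangle-\frac12\|f-f_0\|_X^2$. We let $\|u\|_{BV(J)}$ be the sum of the supremum of $|u|$ and the total variation of $u$ on $J$.

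### 5.1 Knots and B-splines

We include in the parameter the mixture component from which each weight is drawn. Let $S=\{t_1<\dots<t_s\}$ be the set of shifts $a_k$, $k\ge1$, whose weight comes from $H_n$. Call these weights $z_1,\dots,z_s$. Put $t_i=0$ for $i\le0$, $t_i=1$ for $i>s$, and $\delta_i=t_{i+1}-t_i$. Then
$$f=f^{\rm pol}+\sum_{i=1}^sz_i(\cdot-t_i)_+^r+f^{\rm small},\qquad\|f^{\rm small}\|_{BV([0,1])}\le4n^{-1/2},\tag{4}$$
where $f^{\rm pol}$ is the polynomial with coefficients $b_0,\dots,b_{r-1},w_0$.

The posterior is unchanged if $\Pi$ is replaced by
$$\mu=(1-q_n)^{-(N-1)}\,\Pi.$$
For a given $S$, the restriction of $\mu$ is a product measure. Its factors are probability laws for $f^{\rm pol}$ and $f^{\rm small}$, and the measures $\psi(z_i)\,dz_i$, where
$$\psi(z)\asymp\kappa\,n^{\nu/2}N^{-1}|z|^{\nu-1}\mathbf 1_{\{|z|\le\sigma_n\}}.\tag{5}$$
This follows from $q_n\sigma_n^{-\nu}=\kappa n^{\nu/2}/N$.

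For $1\le i\le s$, let $B_i$ be the normalized B-spline of degree $r$ with knots $t_i,\dots,t_{i+r+1}$. We use three classical facts, whose constants depend only on $r$ [9, Chapter 5].

**(B1)** The function $B_i$ takes values in $[0,1]$ and is supported in $[t_i,t_{i+r+1}]$. On $[0,1]$ it equals $\gamma_i(x-t_i)_+^r$ plus a combination of the $(x-t_j)_+^r$ with $j>i$, where $\gamma_i=\prod_{j=1}^r(t_{i+j}-t_i)^{-1}$.

**(B2)** For all real $\theta_i$, we have $\|\sum_i\theta_iB_i\|_2^2\ge c\sum_i\theta_i^2(t_{i+r+1}-t_i)$.

**(B3)** There is a linear projection $Q_S$ from the bounded measurable functions onto the splines of degree $r$ with simple knots $S$ such that, for $0\le i\le s$,
$$\sup_{[t_i,t_{i+1}]}|Q_Su|\le C\sup_{[t_{i-r},t_{i+r+1}]}|u|.$$

Let $d_S(x)$ be the distance from $x$ to the second nearest point of $S\cup\{0,1\}$. This function is 1-Lipschitz. Define the complexity
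$$V(S)=\int_0^1\frac{dx}{d_S(x)}.$$
On the left half of $[t_i,t_{i+1}]$ we have $d_S(x)\ge\min(\delta_i/2,\ \delta_{i-1}+x-t_i)$, the second term being absent if $i=0$. This half contributes at most $1+\log(1+\delta_i/\delta_{i-1})$ to $V(S)$, and at most $1$ if $i=0$. The right halves are symmetric, so
$$V(S)\le4(s+1)+\sum_{i=0}^{s-1}|\log(\delta_{i+1}/\delta_i)|.\tag{6}$$

### 5.2 Summing over all knot configurations

**Proposition 1.** *There is $c_*=c_*(r)>0$ such that, whenever $a>0$ and $\kappa\le c_*a^{\nu/2}$, every $f_0\in L^2$ satisfies*
$$\int\exp\Big\{\frac\nu8V(S)-an\|f-f_0\|_2^2\Big\}\,d\mu\le n.$$

*Proof.* Fix $S$ with $s\ge1$, and fix $f^{\rm pol}$ and $f^{\rm small}$. Let $\sum_iz_i^0(\cdot-t_i)_+^r$ be the orthogonal projection of $f_0-f^{\rm pol}-f^{\rm small}$ onto the span of the $(\cdot-t_i)_+^r$. Define the $\theta_i$ by
$$\sum_i(z_i-z_i^0)(\cdot-t_i)_+^r=\sum_i\theta_iB_i.$$
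By Pythagoras' theorem and (B2),
$$\|f-f_0\|_2^2\ge c\sum_i\theta_i^2(t_{i+r+1}-t_i).$$
By (B1), $\theta_i=(z_i-m_i)/\gamma_i$, where $m_i$ depends on $z$ only through $z_1,\dots,z_{i-1}$.

Splitting the integral at $|z|=y$ shows that, for all $m\in\mathbb R$ and $y>0$,
$$\int|z|^{\nu-1}e^{-(z-m)^2/y^2}\,dz\le(2/\nu+\sqrt\pi)\,y^\nu.$$
We apply this to $z_s,z_{s-1},\dots,z_1$ in turn. Since $\gamma_i\le\delta_i^{-r}$, $t_{i+r+1}-t_i\ge\delta_i+\delta_{i+1}$ and $\nu(r+1/2)=1$, it follows from (5) that
$$\int e^{-an\|f-f_0\|_2^2}\prod_{i=1}^s\psi(z_i)\,dz_i\le\prod_{i=1}^s\frac{C\kappa a^{-\nu/2}}{N\delta_i}\Big(\frac{\delta_i}{\delta_i+\delta_{i+1}}\Big)^{\nu/2}.\tag{7}$$
Note that the powers of $n$ have cancelled.

Let $T=\sum_{i=1}^{s-1}|\log(\delta_{i+1}/\delta_i)|$. The spacings $\delta_0,\dots,\delta_s$ lie in $[1/N,1]$, so by telescoping
$$\sum_{i=1}^{s-1}\big(\log(\delta_{i+1}/\delta_i)\big)_+=\tfrac12\big(T+\log(\delta_s/\delta_1)\big)\ge\tfrac12(T-\log N).$$
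The product of the last factors in (7) is therefore at most $N^{\nu/4}e^{-\nu T/4}$. By (6), $V(S)\le4(s+1)+T+\log N$.

Put $j_i=N\delta_i\in\{1,\dots,N\}$. The contribution of $S$ to the integral in the statement is at most
$$CN^{3\nu/8}(C\kappa a^{-\nu/2})^s\ \prod_{i=1}^s\frac1{j_i}\ \prod_{i=1}^{s-1}\min\Big(\frac{j_i}{j_{i+1}},\frac{j_{i+1}}{j_i}\Big)^{\nu/8}.$$
The integers $j_1,\dots,j_s$ determine $S$. For every integer $j'\ge1$,
$$\sum_{j\ge1}j^{-1}\min(j/j',j'/j)^{\nu/8}\le16/\nu.$$
Sum successively over $j_1,\dots,j_{s-1}$, and then use $\sum_{j_s\le N}1/j_s\le1+\log N$. The empty set contributes at most a constant. Hence the integral is at most
$$CN^{3\nu/8}(1+\log N)\sum_{s\ge0}(C'\kappa a^{-\nu/2})^s.$$
Take $c_*=1/(2C')$. As $3\nu/8\le1/4$, the last display is at most $n$ for large $n$. ∎

### 5.3 Control of the likelihood

Let $\eta=1/(4r+8)$. For a 1-Lipschitz function $m:[0,1]\to(0,1]$, let $\mathcal T(m)$ be the partition of $[0,1]$ into the maximal dyadic intervals $I$ with $|I|\le\eta\inf_Im$. For $x\in I$, maximality gives $2|I|>\eta(m(x)-2|I|)$. Hence
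$$\eta m(x)/4\le|I|\le\eta m(x)\quad(x\in I),\qquad\#\mathcal T(m)\asymp\int_0^1\frac{dx}{m(x)}.\tag{8}$$

Write $3I$ for the concentric interval of triple length, and $I^*=3I\cap[0,1]$. If $y\in I^*$, then $|I|\asymp m(y)$ and $I$ is within distance $|I|$ of $y$. So the intervals $I^*$, $I\in\mathcal T(m)$, have bounded overlap.

A *scheme* for $f_0$ starts from a 1-Lipschitz function $h:[0,1]\to[h_n,1]$, with $\mathcal T(h)=\{I_1,\dots,I_K\}$ ordered from left to right. It also specifies points $x_i\in I_i$, polynomials $P_i$ and numbers $e_i$ such that
$$(nh(x_i))^{-1/2}\le e_i\le F+1,\qquad|f_0-P_i|\le e_i\ \text{ on }U_i=\{y\in[0,1]:|y-x_i|\le h(x_i)/2\}.$$
Its *cost* and its piecewise polynomial approximation are
$$\mathcal E=\ell+\sum_{i=1}^Kn|I_i|e_i^2,\qquad g=\sum_{i=1}^KP_i\mathbf 1_{I_i}.$$

By (8), $K\lesssim\mathcal E$. Any cell that meets $U_i$ has length between $\eta h(x_i)/8$ and $3\eta h(x_i)/2$. By the choice of $\eta$, the set $U_i$ therefore contains $I_i^*$ and all $I_j$ with $|j-i|\le r+1$, and these cells satisfy $|I_j|\asymp|I_i|$.

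The next two lemmas are proved in Appendix B. Put $\Delta=\ell^{6/5}/n$.

**Lemma 1.** *Every measurable $f_0$ with $|f_0|\le F$ has a scheme of cost $\mathcal E\le n\varepsilon_n(f_0)^2$.*

**Lemma 2.** *Given a scheme, there is an event $\Omega$ of probability at least $1-4/n$ on which the following hold.*

*(a) Every interval $J\subset[0,1]$ with $|J|\ge\eta\Delta/4$ contains at most $2\Gamma n|J|$ design points. Moreover $n|J|\,\|P\|_{BV(J)}^2\lesssim\|P\|_{X,J}^2$ for all polynomials $P$.*

*(b) For every partition $\mathcal T$ of $[0,1]$ into dyadic intervals of length at least $\eta\Delta/4$, and every function $u$,*
$$\langle\xi,u\rangle^2\lesssim(\#\mathcal T+\ell)\sum_{I\in\mathcal T}n|I|\,\|u\|_{BV(I)}^2.$$

*(c) $|\langle\xi,g-f_0\rangle|\lesssim\mathcal E$.*

**Proposition 2.** *On $\Omega$, every network (4) with $\max_i|z_i|\le\sigma_n$ satisfies, with $W=V(S)+\mathcal E$,*
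$$n\|f-f_0\|_2^2\lesssim\|f-f_0\|_X^2+W,\qquad|\langle\xi,f-f_0\rangle|\le\tfrac14\|f-f_0\|_X^2+CW.$$

*Proof.* Let $m=\max\{\Delta,\min(h,d_S)\}$ and $\mathcal T=\mathcal T(m)$. Since $m\le h$, the partition $\mathcal T$ refines $\mathcal T(h)$. By (8), its cells have length at least $\eta\Delta/4$, and $\#\mathcal T\lesssim K+V(S)\lesssim W$.

We claim that for all $I\in\mathcal T$ and all polynomials $P$,
$$n|I|\,\|f-P\|_{BV(I)}^2\lesssim\|f-P\|_{X,I^*}^2+1.\tag{9}$$
It suffices to cover $I$ by at most two intervals $J\subset I^*$ with $|J|\ge|I|$, on each of which $f$ is a polynomial plus a remainder $u$ with $\|u\|_{BV(J)}\lesssim(n|I|)^{-1/2}$. Indeed, Lemma 2(a) then gives $\|u\|_{X,J}\lesssim1$, and applying it to the polynomial $f-u-P$ yields (9). There are two cases.

- Suppose that $m(x)\le d_S(x)$ for some $x\in I$. Then $2|I|<d_S(x)$, so $3I$ contains at most one point of $S\cup\{0,1\}$. If no knot lies in the interior of $I$, take $J=I$. Otherwise $3I\subset(0,1)$, and we cut $3I$ at the knot. The remainder is $f^{\rm small}$, which is controlled by (4).
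- Otherwise $m=\Delta$ on $I$, so $|I|\le\Delta$. Take $J=I$ and add the neurons with knots in $I$ to the remainder. There are at most $3n\Delta$ of them, so their total $BV(I)$ norm is at most
$$6n\Delta\,\sigma_n\Delta^r=6\ell^{(1-4r)/5}\le6(n\Delta)^{-1/2}.$$

This proves (9). For $I\subset I_i$, apply it with $P=P_i$. Since $I^*\subset U_i$,
$$\|f-P_i\|_{X,I^*}^2\lesssim\|f-f_0\|_{X,I^*}^2+n|I|e_i^2.$$
Summing over $I$ and using bounded overlap,
$$\sum_{I\in\mathcal T}n|I|\,\|f-g\|_{BV(I)}^2\lesssim\|f-f_0\|_X^2+W.$$
The left side is at least $n\|f-g\|_2^2$, and $n\|g-f_0\|_2^2\le\mathcal E$. This gives the first inequality. By Lemma 2(b) and (c),
$$|\langle\xi,f-f_0\rangle|\lesssim W^{1/2}\big(\|f-f_0\|_X^2+W\big)^{1/2}+\mathcal E,$$
and the second inequality follows. ∎

### 5.4 The normalizing constant

**Proposition 3.** *For every scheme and every $\rho\in(0,1]$, we have on $\Omega$*
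$$\int e^{\rho\Lambda}\,d\mu\ge\kappa^Ke^{-C\mathcal E}.$$

*Proof.* Write $l_i=|I_i|$ and $v_i=(nl_i)^{-1/2}$, so that $n^{-1/2}\le v_i\lesssim e_i$. Consider the sets $S=\{t_1,\dots,t_K\}$ in which $t_i$ is a grid point in the middle third of $I_i$. As $Nl_i\gtrsim\ell^4$, there are at least $\prod_i(Nl_i/4)$ such sets. Each has $\delta_{i-1}\asymp\delta_i\asymp l_i$. Hence $\gamma_i\asymp l_i^{-r}$, and $V(S)\lesssim K$ by (6).

For such an $S$, let $\mathcal A_S$ be the set of parameters with knot set $S$ for which
$$f-f^{\rm small}=Q_Sf_0+\sum_{j=0}^ru_jx^j+\sum_{i=1}^K\theta_iB_i,\qquad|u_j|\le n^{-1/2},\quad|\theta_i|\le v_i.$$
We have $Q_SP_i=P_i$ and $[t_{i-r-1},t_{i+r+1}]\subset U_i$. So (B1) and (B3) give, on $\mathcal A_S$,
$$|f-f^{\rm small}-P_i|\lesssim e_i\quad\text{on }[t_{i-1},t_{i+1}]\supset I_i.\tag{10}$$
In particular $|f-f_0|\lesssim e_i$ on $I_i$, so $\|f-f_0\|_X^2\lesssim\mathcal E$ by Lemma 2(a).

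The weight $z_i$ is the jump at $t_i$ of the coefficient of $x^r$ in the piecewise polynomial $f-f^{\rm small}-P_i$. Both adjacent pieces have length at least $l_i/3$. By (10),
$$|z_i|\lesssim e_il_i^{-r}\lesssim(F+1)\,n^r\ell^{-4r}=o(\sigma_n).$$
Applying (10) on $[0,t_1]$ shows in the same way that the coefficients of $f^{\rm pol}$ are $o(\sigma_n)$. Proposition 2 therefore applies and gives $\Lambda\ge-C\mathcal E$ on $\mathcal A_S$.

On $[-\sigma_n,\sigma_n]^{r+1}$, the law of the coefficients of $f^{\rm pol}$ dominates $n^{-C}$ times Lebesgue measure. These coefficients are a translate of $(u_j)$. By (B1), the map $(\theta_i)\mapsto(z_i)$ is affine and triangular, with determinant $\prod_i\gamma_i$. So (5) yields
$$\mu(\mathcal A_S)\ge n^{-C}\prod_{i=1}^K\frac{c\kappa n^{\nu/2}}N(e_il_i^{-r})^{\nu-1}\,v_il_i^{-r}=n^{-C}\prod_{i=1}^K\frac{c\kappa}{Nl_i}\Big(\frac{v_i}{e_i}\Big)^{1-\nu},$$
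where we used $n^{\nu/2}(v_il_i^{-r})^\nu=1/l_i$.

The sets $\mathcal A_S$ are disjoint, and summing over $S$ cancels the factors $Nl_i$. Finally $(v_i/e_i)^{1-\nu}\ge\exp(-nl_ie_i^2)$. Hence $\mu(\bigcup_S\mathcal A_S)\ge\kappa^Ke^{-C\mathcal E}$, which proves the proposition. ∎

### 5.5 Conclusion of the proof

Take the scheme of Lemma 1 and write $D=n\|f-f_0\|_2^2$. By Proposition 2, there are constants $c_1,C_1>0$ such that on $\Omega$,
$$\Lambda\le-2c_1D+C_1V(S)+C_1\mathcal E.\tag{11}$$
Set
$$a=\min\Big\{\frac{\rho c_1}2,\frac{\nu c_1}{32C_1}\Big\},\qquad\kappa_0=\min\{c_*a^{\nu/2},1/3\},\qquad y=M\log(1/\kappa)\,n\varepsilon_n(f_0)^2.$$
For $M$ large, $C_1\mathcal E\le c_1y/2$. We split $\{D>y\}$ into the nonrandom sets
$$A_1=\{D>y,\ C_1V(S)\le c_1D/2\},\qquad A_2=\{D>y,\ C_1V(S)>c_1D/2\}.$$

On $A_1$, (11) gives $\rho\Lambda\le-2aD$. By Proposition 1, on $\Omega$,
$$\int_{A_1}e^{\rho\Lambda}\,d\mu\le e^{-ay}\int e^{-aD}\,d\mu\le ne^{-ay}.$$

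On $A_2$ we have $\nu V(S)/8-aD\ge aD\ge ay$, so Proposition 1 gives $\mu(A_2)\le ne^{-ay}$. Since $E_{f_0}e^{\rho\Lambda(f)}\le1$ for each $f$,
$$E_{f_0}\int_{A_2}e^{\rho\Lambda}\,d\mu\le ne^{-ay}.$$

Combining these bounds with Proposition 3 and $K\lesssim\mathcal E$,
$$E_{f_0}\Pi_\rho[D>y\mid X,Y]\le\frac4n+2n\exp\{-ay+C\log(1/\kappa)\,\mathcal E\}.$$
As $\ell\le\mathcal E\le n\varepsilon_n(f_0)^2$, the last term is at most $1/n$ for $M$ large enough. ∎

## References

1. S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52, 2024.
2. S. Agapiou, I. Castillo and P. Egels. Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543, 2025.
3. S. Agapiou, I. Castillo and P. Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.
4. S. Agapiou and A. Savva. Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli* 30, 2024.
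5. E. Belitser and P. Serra. Adaptive priors based on splines with random knots. *Bayesian Anal.* 9, 2014.
6. L. Birgé and P. Massart. An adaptive compression algorithm in Besov spaces. *Constr. Approx.* 16, 2000.
7. T. T. Cai. On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* 99, 2008.
8. I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. *J. Mach. Learn. Res.* 26, 2025.
9. R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.
10. C. Gao and H. H. Zhou. Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44, 2016.
11. S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.
12. T.-M. Huang. Convergence rates for posterior distributions and adaptive estimation. *Ann. Statist.* 32, 2004.
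13. O. V. Lepski, E. Mammen and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25, 1997.
14. H. D. Nguyen, J. Westerhout and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.
15. J. Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J. Algorithms* 18, 1995.
16. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
17. H. Triebel. *Theory of Function Spaces II.* Birkhäuser, 1992.

## Appendix A: Remaining proofs

### A.1 Proof of Corollary 1

Let $\theta=u(2\beta+1)>2$. For $y\in[\varepsilon_n^*,\ell^{-2}]$, the bandwidth $h=1/(ny^2)$ lies in $[h_n,1]$. If $R_n(x)^2>2y^2$, then $\omega(x,h)>y$. By Markov's inequality,
$$\mathrm{Leb}\{R_n^2>2y^2\}\le(Lh^\beta/y)^u=L^u(\varepsilon_n^*/y)^\theta.$$
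Since $R_n\le L+1$,
$$\int_0^1R_n^2\le2\varepsilon_n^{*2}+4L^u\int_{\varepsilon_n^*}^\infty y\,(\varepsilon_n^*/y)^\theta\,dy+(L+1)^2L^u(\varepsilon_n^*\ell^2)^\theta=O(\varepsilon_n^{*2}).$$
Theorem 1 gives the result. For Hölder balls, take $u=2$. ∎

### A.2 Proof of Theorem 2

For large $n$, the choices $h\equiv h_n$, $e_i=\ell^{-2}$ and $P_i\equiv f_0(x_i)$ define a scheme. By (8), $K\ge n/(\eta\ell^4)$, so $\mathcal E=\ell+n/\ell^4\le K$. Let $\kappa_1=e^{C+1}$, with $C$ from Proposition 3. For $\kappa\ge\kappa_1$, we then have $\int e^{\rho\Lambda}d\mu\ge e^K$ on $\Omega$.

Apply Proposition 1 with $a=(\kappa/c_*)^{2/\nu}$, and take $m^2=1/(2a)$. The set $A=\{\|f-f_0\|_2\le m\ell^{-2}\}$ satisfies $\mu(A)\le ne^{K/2}$. Since $E_{f_0}e^{\rho\Lambda}\le1$,
$$E_{f_0}\Pi_\rho[A\mid X,Y]\le4/n+ne^{-K/2}\to0.\qquad∎$$

### A.3 Proof of Theorem 3

Here constants may depend on $\beta,L,\rho$ and the prior. Put $\tau=n^{-3/2}$ and $K=\lceil(n/\ell)^{1/(2\beta+1)}\rceil$, so that $K\ell\asymp n\bar\varepsilon_n^2$. For a network $u$, call a weight *large* if it exceeds $\tau$ in absolute value, and let $s(u)$ be the number of large weights.

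*The prior.* Let $h_p$ be the density of $\zeta_k$. Its normalizing constant is $2p^{1/p-1}\int_0^\infty x^{1/p-1}e^{-x}dx$, which is $n^{-1/2+o(1)}$ by Stirling's formula. For $x=n^v$, therefore,
$$xh_p(x)=n^{v+1/2-e^{2v}/2+o(1)}.$$
If $x^p\ge2$, then $h_p(y)\le h_p(x)(x/y)^2$ for $y\ge x$, so $P(|\zeta_k|>x)\le2xh_p(x)$. Taking $v=t-3/2>1$ gives $\Pi(|w_k|>\tau)\le n^{-2.19}$. Consequently
$$\int n^{1.15\,s(f)}\,d\Pi\le(1+n^{-1.04})^N\le2.\tag{12}$$
The same formula shows that the density of $w_k$ is at least $n^{-C}$ on $[-2n^2,2n^2]$.

*The noise.* We have $P(\chi^2_j>y)\le50^{j/2}e^{-0.49y}$. Take a union bound over the at most $N^s$ sets of $s$ neurons, and over all $s\ge0$. With probability tending to one, every combination $u$ of a constant and $s$ neurons then satisfies
$$|\langle\xi,u\rangle|\le A_s\|u\|_X,\qquad A_s^2=2.1(s+3)\ell.$$
In a general network, the remaining small weights have total absolute value at most $2n^{-1/2}$. They contribute at most $2$ to $\|u\|_X$ and at most $2A_1$ to $|\langle\xi,u\rangle|$. On this event, every network thus satisfies
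$$|\langle\xi,u\rangle|\le A_{s(u)}(\|u\|_X+5).\tag{13}$$

*Posterior sparsity.* Let $\tilde f$ interpolate $f_0$ linearly at the multiples of $\lceil N/K\rceil/N$ in $[0,1)$ and at $1$. It is a network with at most $K$ nonzero weights, all bounded by $n^2$, and $\|\tilde f-f_0\|_\infty\le C\bar\varepsilon_n$. With $u=f-\tilde f$,
$$\Lambda(f)-\Lambda(\tilde f)=\langle\xi,u\rangle+\sum_i(f_0-\tilde f)(X_i)\,u(X_i)-\tfrac12\|u\|_X^2.$$
The parameters within $\tau$ of those of $\tilde f$ in every coordinate have prior mass at least $e^{-CK\ell}$. On that set, (13) shows that this difference is at least $-CK\ell$.

For general $f$ we have $s(u)\le s(f)+K$. Use (13) together with the inequalities $Ax\le A^2/1.92+0.48x^2$ and $Bx\le25B^2+0.01x^2$. For large $n$ this gives
$$\Lambda(f)-\Lambda(\tilde f)\le1.1\,s(f)\ell+CK\ell-\|u\|_X^2/100.$$
Therefore
$$\rho\big(\Lambda(f)-\Lambda(\tilde f)\big)\le1.15\,s(f)\ell+CK\ell-\frac\rho{100}\big(s(f)\ell+\|u\|_X^2\big).$$
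By (12), for a large constant $M_1$ that is uniform over $\mathcal H^\beta(L)$, the posterior gives mass at least $1-e^{-K\ell}$ to the set where
$$s(f)\ell+\|f-\tilde f\|_X^2\le M_1K\ell.\tag{14}$$

*Proof of (i).* Let $f^\circ$ be $f$ with only its bias and large weights kept, so that $\|f-f^\circ\|_\infty\le2n^{-1/2}$. Under (14), each set $\{(f^\circ-\tilde f)^2>y\}$ is a union of $O(K)$ disjoint intervals.

Let $P_n$ be the empirical law of the design. The Vapnik–Chervonenkis relative deviation inequality gives $P_X(J)\le2P_n(J)+C\ell/n$ for all intervals $J$, with probability tending to one. Integrating over $y\in(0,1)$,
$$d(f^\circ,\tilde f)^2\le\frac2n\|f^\circ-\tilde f\|_X^2+\frac{CK\ell}n\le C\bar\varepsilon_n^2.$$
The triangle inequality for $d$ proves (i).

*Proof of (ii).* Let $K'=2\lceil M_1K\rceil$ and $f_{0,n}(x)=A\sin(2\pi K'x)$, with $A=cK'^{-\beta}$. For $c$ small, $f_{0,n}\in\mathcal H^\beta(L)$. Under (14), $f^\circ$ is affine on at least half of the $K'$ periods. Fix such a period and put $\delta=1/(3K')$. For $y$ in its first third,
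$$f_{0,n}(y)-2f_{0,n}(y+\delta)+f_{0,n}(y+2\delta)=-3f_{0,n}(y+\delta),$$
while the same difference of $f^\circ$ vanishes. For half of these $y$, $|f_{0,n}(y+\delta)|\ge A/2$. Then $|f^\circ-f_{0,n}|\ge3A/8$ at one of the three points.

It follows that $|f-f_{0,n}|\ge A/4$ on a set of measure at least $1/12$, for large $n$. Since $A\asymp\bar\varepsilon_n$, condition (1) gives (ii). ∎

## Appendix B: Technical lemmas

### B.1 Proof of Lemma 1

Let $h(x)$ be the supremum of the set
$$H_x=\{y\in[h_n,1]:\ \omega(x,y)\le(ny)^{-1/2}\},$$
with $h(x)=h_n$ if $H_x$ is empty. If $y\in H_x$, then by inclusion of windows $y-|x-x'|$ either is below $h_n$ or belongs to $H_{x'}$. So $h$ is 1-Lipschitz. We claim that
$$R_n(x)\ge\max\big\{(nh(x))^{-1/2},\ \omega(x,h(x)/2)\big\}.$$

For $y\le h(x)$, the variance term is at least $1/(nh(x))$. For $y>h(x)$, we have $\omega(x,y)\ge\omega(x,y')>(ny')^{-1/2}$ for all $y'\in(h(x),y]$. This proves the first bound.

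If $h(x)=h_n$, the second bound follows from the monotonicity of $\omega(x,\cdot)$. Otherwise, letting $y\uparrow h(x)$ in $H_x$ gives $\omega(x,h(x)/2)\le(nh(x))^{-1/2}$, and the second bound follows from the first.

Now choose $x_i\in I_i$ at which $R_n^2$ is at most its mean over $I_i$. Put $e_i=R_n(x_i)\le F+1$, and let $P_i$ attain $\omega(x_i,h(x_i)/2)$. This is a scheme, and $\sum_i|I_i|e_i^2\le\int_0^1R_n^2$. ∎

### B.2 Proof of Lemma 2

Let $n_J$ be the number of design points in $J$. Apply Chernoff's bound to the intervals with endpoints in $n^{-1}\mathbb Z$, and approximate other intervals from inside and outside. With probability at least $1-1/n$,
$$n|J|/(2\Gamma)\le n_J\le2\Gamma n|J|\quad\text{whenever }|J|\ge\ell^{1.1}/n.$$

*(a)* Markov's polynomial inequality gives $\sup_J|P'|\le2r^2|J|^{-1}\sup_J|P|$. Hence $\|P\|_{BV(J)}\lesssim\sup_J|P|$, and $|P|\ge\frac12\sup_J|P|$ on a subinterval of length $|J|/(4r^2)$. For large $n$ this length exceeds $\ell^{1.1}/n$, which proves (a).

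*(b)* Condition on the design. For a dyadic interval $I$, order the design points in $I$. Let $Z_I$ be the largest absolute partial sum of the corresponding $\xi_i$, divided by $\sqrt{n_I}$, with $Z_I=0$ if $n_I=0$. Doob's inequality gives $P(Z_I>z)\le2e^{-z^2/2}$, so $Ee^{Z_I^2/4}\le3$.

The $Z_I$ of disjoint intervals are independent, and there are at most $4^j$ dyadic partitions with $j$ cells. So outside an event of probability at most $n^{-1}\sum_{j\ge1}(12e^{-4})^j\le1/n$, all dyadic partitions satisfy
$$\sum_{I\in\mathcal T}Z_I^2\le16\,\#\mathcal T+4\ell.$$
Summation by parts gives
$$\Big|\sum_{X_i\in I}\xi_iu(X_i)\Big|\le Z_I\sqrt{n_I}\,\|u\|_{BV(I)}.$$
Part (b) follows by the Cauchy–Schwarz inequality.

*(c)* Given the design, $\langle\xi,g-f_0\rangle$ is a centred Gaussian variable. By (a), its variance is $\|g-f_0\|_X^2\le2\Gamma\mathcal E$. With probability at least $1-2/n$, its absolute value is at most $(4\Gamma\ell\mathcal E)^{1/2}\lesssim\mathcal E$. ∎
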